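# The exact Prokhorov rate in Skorokhod space for partial sums of step functions of sorted uniform random variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(X_i,i\ge1)$ be i.i.d. uniform on $[0,1]$. We study the speed in the functional central limit theorem for $t\mapsto\sum_{i\le n}f(X_i)\mathbf 1_{X_i\le t}$, measured by the Prokhorov distance associated with the Skorokhod metric. For every nonzero step function $f$ its exact order is $n^{-1/2}$. This includes Donsker's theorem, for which the uniform metric forces an extra factor $\ln n$. We also construct a bounded $f$ for which the exact order is $n^{-1/2}\ln n$.

## 1 Introduction

Let $X_1,X_2,\dots$ be i.i.d. random variables with an atomless distribution $\mu$ on $[0,1]$ and distribution function $F$. For $f\in L^2(\mu)$ set
$$Z_n(t)=\frac1n\sum_{i=1}^nf(X_i)\mathbf 1_{X_i\le t},\qquad Z(t)=\mathbb E Z_n(t),\qquad Y_n=\sqrt n\,(Z_n-Z).$$
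Marckert & Renault [9] proved that $Y_n$ converges in distribution, for the Skorokhod topology, to the centered Gaussian process $Y$ with the same covariance. They assume a bound on conditional variances, which holds for all bounded $f$. We ask how fast this convergence can be.

Write $\|\cdot\|$ for the supremum norm. The Skorokhod metric on $D[0,1]$ is
$$d(y,y')=\inf_\lambda\max\big(\|\lambda-\mathrm{id}\|,\|y\circ\lambda-y'\|\big),$$
where $\lambda$ ranges over the increasing homeomorphisms of $[0,1]$. The convergence in [9] is metrized by the Prokhorov distance
$$\pi_n=\inf\{\rho>0:\ \mathbb P(Y\in\mathcal A)\le\mathbb P(Y_n\in\mathcal A^\rho)+\rho\ \text{ for all closed }\mathcal A\},$$
where $\mathcal A^\rho$ is the $\rho$-neighbourhood of $\mathcal A$. By Strassen's theorem [5, §11.6], $\pi_n$ is also the infimum of the $\rho$ for which some coupling satisfies $\mathbb P(d(Y_n,Y)>\rho)\le\rho$.

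A *step function* is a function which is constant on each cell of a finite partition of $[0,1]$ into intervals. Our main result is the second part of the following theorem.

**Theorem 1.** *(i) For every atomless $\mu$ and every $f\in L^2(\mu)$,*
$$\liminf_n\sqrt n\,\pi_n\ge\tfrac12\|f\|_{L^\infty(\mu)}.$$
*(ii) If $\mu$ has a density bounded below by a positive constant and $f$ is a step function, then $\pi_n\le C_{\mu,f}\,n^{-1/2}$ for all $n$.*

In case (ii), Berry–Esseen bounds follow for all functionals that are Lipschitz for $d$. Indeed, if $\Phi$ is $1$-Lipschitz and $\Phi(Y)$ has a density bounded by $B$, the distribution functions of $\Phi(Y_n)$ and $\Phi(Y)$ differ by at most $(1+B)\pi_n$.

Neither assumption in (ii) can simply be dropped, even within the hypothesis of [9].

**Theorem 2.** *The distance $\pi_n$ has exact order $n^{-1/2}\ln n$ in each of the following cases:*

*(a) $\mu$ is uniform and $f$ is the indicator of $\bigcup_{k\ge2}[k^{-1},k^{-1}+k^{-4}]$;*

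*(b) $f\equiv1$ and $F(x)=x^3$.*

Thus the time change which reduces Donsker's theorem to the uniform case does not preserve its speed.

Theorem 1(ii) bounds three quantities by $Cn^{-1/2}$: the error in space, the error in time, and the probability of failure. The first cannot be reduced because $Y_n$ jumps. In Donsker's case, neither of the others can be made $o(n^{-1/2})$ while the remaining two stay $O(n^{-1/2})$.

**Theorem 3.** *Let $\mu$ be uniform, $f\equiv1$, and $\gamma,\delta,\eta>0$. Suppose that for infinitely many $n$ there is a coupling under which, with probability at least $1-\eta/\sqrt n$, some $\lambda$ satisfies $\|\lambda-\mathrm{id}\|\le\delta/\sqrt n$ and $\|Y_n\circ\lambda-Y\|\le\gamma/\sqrt n$. Then*
$$\eta\delta\ge4\exp\big(-6(\gamma+2)-18(\gamma+2)^2\delta^2\big).$$

The closest earlier result is that of Komlós, Major & Tusnády [7], which followed a first rate due to Brillinger [2]. They couple the uniform empirical process $\alpha_n$ with a Brownian bridge $\mathsf b$ so that
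$$\mathbb P\big(\sqrt n\,\|\alpha_n-\mathsf b\|>C\ln n+s\big)\le Ce^{-s/C}.\tag{1}$$
They prove the same bound for the maximal distance, over $n$ steps, between a centered random walk with an exponential moment and a Brownian motion of the same variance. For $f\equiv1$, (1) gives $\pi_n=O(n^{-1/2}\ln n)$, and we know of no better earlier bound.

In the uniform metric the logarithm is present under every coupling (see Csörgő & Révész [4, §4.4], and Cattaneo & Yu [3] for a recent account). So Theorem 1(ii) cannot be deduced from a uniform approximation. The rate $n^{-1/2}$ is known for particular events, such as the crossing of Lipschitz boundaries by a random walk (Nagaev [10]), and in the $L^1$ norm for certain Gaussian models (Lototsky [8]).

**Note.** Convergence itself needs only $f\in L^2(\mu)$, since the functions $f\mathbf 1_{[0,t]}$ form a VC subgraph class [13, Lemma 2.6.18]. We do not know whether Theorem 1(ii) extends to smooth nonconstant $f$.

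The proof of Theorem 1(ii) first finds an exact uniform sample inside a Brownian path. The idea of embedding a compensated Poisson process in Brownian motion is taken from Khoshnevisan [6]. The sample has the wrong size, and its time error is not bounded by $Cn^{-1/2}$ with high enough probability. We repair both defects by inserting and deleting spacings of average length, which hardly moves the path in space. The repair depends on the path, and a rounding on randomly shifted grids, a standard device, lets us treat it as deterministic.

## 2 Proof of Theorem 1

Part (i) is immediate. The process $Y$ is continuous, and $Y_n$ is at distance at least $\max_{i\le n}|f(X_i)|/(2\sqrt n)$ from every continuous function.

For (ii), we let $n$ be a large real number and put $\varepsilon=n^{-1/2}$. Constants $C$ may change from line to line, and $\tilde O(u)$ means $O(u(\ln n)^C)$. We write *w.h.p.* for "outside an event of probability $O(n^{-p})$", where $p$ can be taken as large as we wish. Polynomially many such statements may therefore be combined.

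A *$b$-chain* is a sequence $0=V_0<V_1<\dots<V_b=1$ whose inner terms are the order statistics of $b-1$ independent uniform variables. Given an $m$-chain, let $\beta_m$ be the piecewise linear function with
$$\beta_m(V_k)=\varepsilon(k-mV_k),\qquad 0\le k\le m.$$

**Proposition 2.1.** *Let $m$ be an integer such that $z=\varepsilon(m-n)$ satisfies $|z|\le\ln n$. For every closed set $\mathcal A$,*
$$\mathbb P(\mathsf b+z\,\mathrm{id}\in\mathcal A)\le\mathbb P(\beta_m+z\,\mathrm{id}\in\mathcal A^{C\varepsilon})+C(1+|z|)^C\varepsilon,$$
*where $C$ is an absolute constant.*

Let us first deduce (ii). Since $F^{-1}$ is Lipschitz, the map $y\mapsto y\circ F$ is Lipschitz for $d$. We may therefore take $\mu$ uniform.

Let $p_i>0$ be the lengths of the cells of $f$, and $M_i$ the numbers of sample points in them. Rescale cell $i$ to $[0,1]$, and consider its counting process minus $np_i\,\mathrm{id}$. Given the counts, these processes are independent. The $i$th is within $1$ of $\sqrt{np_i}\,(\beta_{M_i+1}+z_i\,\mathrm{id})$, where $\beta_{M_i+1}$ and $z_i$ are defined with $np_i$ in place of $n$.

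The $z_i$ have bounded moments, and $|z_i|\le\ln(np_i)$ w.h.p. So Proposition 2.1 and Strassen's theorem couple these processes with
$$\sqrt{np_i}\,\mathsf b_i+(M_i-np_i)\,\mathrm{id},$$
where the $\mathsf b_i$ are independent bridges, independent of the counts. The errors are $O(1)$ in space and $O(\varepsilon)$ in time, outside an event of probability $O(\varepsilon)$.

For bounded i.i.d. random vectors in a fixed dimension, the Prokhorov distance in the central limit theorem is $O(n^{-1/2})$ (Yurinskii [14]). Hence $(M_i-np_i)_i$ is, with probability $1-O(\varepsilon)$, within $O(1)$ of a centered Gaussian vector with the same covariance. We take this vector independent of the $\mathsf b_i$.

Now multiply the $i$th pair of processes by $\varepsilon$ times the value of $f$ on cell $i$, and concatenate. We obtain $Y_n$ and $Y$. The time changes fix the ends of the cells, so they concatenate too. This proves (ii).

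The rest of the section proves Proposition 2.1. A *parametrization* is a continuous nondecreasing surjection from $[0,1]$ onto itself. Approximating parametrizations $x,x'$ by homeomorphisms shows that, for continuous $y,y'$,
$$d(y,y')\le\max\big(\|x-x'\|,\|y\circ x-y'\circ x'\|\big).\tag2$$
We measure the roughness of a function by
$$H(y)=\inf\{H\ge1:\ |y(s)-y(t)|\le H|s-t|^{1/3}+n^{-1/10}\text{ for all }s,t\}.$$
Finally, $\mathcal L$ denotes the set of continuous piecewise linear functions vanishing at $0$ and $1$. For $g\in\mathcal L$, let $|g|_*$ be the total variation of $g'$. Then $\|g\|\le\|g'\|\le|g|_*$.

### A uniform sample inside a Brownian bridge

**Lemma 2.2.** *There is an absolute constant $a\in(0,1)$ with the following property. One can construct a Brownian bridge $\mathsf b$, a process $\beta$, a $\sigma$-field $\mathcal E$, and $\mathcal E$-measurable $N\in\mathbb N$, $w\in\mathbb R$ and $r\in D[0,1]$ with $r(0)=r(1)=0$, such that:*

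*(a) given $\mathcal E$, $\beta$ has the law of $\beta_N$;*

*(b) for all $s>0$, $\ \mathbb P\big(H(r)+H(\beta)+|w|+\varepsilon|N-n|>s\big)\le Ce^{-s^2/C}+O(n^{-p})$;*

*(c) w.h.p. some parametrization $x=x(t)$ satisfies, uniformly in $t$,*
$$t=x+\varepsilon\,(r+a\beta)(x)+\varepsilon\,\tilde O(n^{-1/10}),\qquad \mathsf b(t)=\beta(x)-(t-x)w+O(\varepsilon).$$

**Proof of the Lemma.** Let $W$ be a Brownian motion and $\mathsf b(t)=\varepsilon(W(nt)-tW(n))$. Put $\tau_0=0$, and let $\tau_{k+1}$ be the first time after $\tau_k$ at which $W$ stands one unit above its minimum since $\tau_k$. For $\tau_k\le u<\tau_{k+1}$ set
$$\nu(u)=k,\qquad \ell(u)=k-\min_{[\tau_k,u]}W.$$
The function $\ell$ is continuous and nondecreasing, and
$$0\le W(u)-\nu(u)+\ell(u)<1.\tag3$$

We use Itô's theorem [11, Ch. XII]: the excursions of $W$ above its running minimum, indexed by the depth of this minimum, form a Poisson point process, in which those reaching height $1$ occur at rate $1$. During a cycle $[\tau_k,\tau_{k+1}]$ we see such a process up to its first high excursion, which is stopped at height $1$. Concatenating the cycles gives three independent objects:

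- the Poisson point process of low excursions, indexed by $\ell$;
- the i.i.d. stopped high excursions;
- their indices $\Gamma_k=\ell(\tau_k)$, which form a Poisson process of rate $1$.

Let $\sigma(l)$ be the total duration of the low excursions of index at most $l$, and $\kappa(k)$ that of the first $k$ stopped high excursions. Then $\tau_k=\sigma(\Gamma_k)+\kappa(k)$. The time $\tau_1$ is distributed as the hitting time of $1$ by $|W|$, so it has mean $1$ and an exponential moment. Therefore $\kappa(1)$ and $\sigma(1)$ have exponential moments, and their means can be written $a$ and $1-a$.

Let $\mathcal E$ be generated by $\sigma$, $\kappa$, $\nu(n)$ and $\ell(n)$. Condition first on $\sigma$ and $\kappa$, and put $l_k=\inf\{l\ge0:\sigma(l)+\kappa(k)>n\}$. Up to null sets,
$$\{\nu(n)=k\}=\{\Gamma_k\le l_k,\ \Gamma_{k+1}>l_{k+1}\},$$
and on this event $\ell(n)=\min(l_k,\Gamma_{k+1})$. Given $\Gamma_{k+1}$, the points $\Gamma_1,\dots,\Gamma_k$ are a sorted uniform sample of $[0,\Gamma_{k+1}]$. Conditioning further on $\Gamma_k\le l_k$ makes them a sorted uniform sample of $[0,\ell(n)]$.

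Hence, given $\mathcal E$, the points $\Gamma_k/\ell(n)$, $1\le k\le\nu(n)$, are the inner terms of an $N$-chain with $N=\nu(n)+1$. Let $\beta$ be the associated function. This gives (a).

Put $w=\varepsilon(\nu(n)-\ell(n))$ and $x=\ell(nt)/\ell(n)$. Since $x$ lies between the terms of ranks $\nu(nt)$ and $\nu(nt)+1$ of the chain,
$$\beta(x)=\varepsilon\big(\nu(nt)-x\nu(n)\big)+O(\varepsilon).\tag4$$
With (3), this gives $w=\varepsilon W(n)+O(\varepsilon)$ and the second formula in (c).

W.h.p. $\nu(n)\le3n/2$, $\ell(n)\le2n$, and the first $2n$ cycles have durations $\tilde O(1)$. For $s\in[0,2]$ put
$$\hat\sigma(s)=\varepsilon\big(\sigma(ns)-(1-a)ns\big),\qquad\hat\kappa(s)=\varepsilon\big(\kappa(\lfloor ns\rfloor)-ans\big).$$
By the random walk version of (1), each of these processes is w.h.p. within $\tilde O(\varepsilon)$ of a multiple of a Brownian motion, whose Hölder norm of order $1/3$ has a Gaussian tail. Define
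$$r_0(x)=\hat\sigma(x\ell(n)/n)+\hat\kappa(x\nu(n)/n),\qquad r(x)=r_0(x)-xr_0(1).$$
Then $H(r)$, $|r_0(1)|$ and $|w|$ have the tails required in (b).

The numbers $u$ and $\sigma(\ell(u))+\kappa(\nu(u))$ belong to the same cycle. So w.h.p.
$$nt=(1-a)x\ell(n)+a\nu(nt)+\sqrt n\,\big[\hat\sigma(x\ell(n)/n)+\hat\kappa(\nu(nt)/n)\big]+\tilde O(1).\tag5$$
At $t=1$ this gives $\varepsilon|N-n|\le|w|+|r_0(1)|+1$. The tail of $H(\beta)$ follows from (a) and (1), so (b) holds.

Finally, subtract from (5) its value at $t=1$ multiplied by $x$. By (4), $\nu(nt)/n=x\nu(n)/n+\tilde O(\varepsilon)$, so the values of $\hat\kappa$ at these two points differ by $\tilde O(n^{-1/10})$. Dividing by $n$ and using (4) again, we obtain the first formula in (c). $\square$

### Changing the number of points

A *matching* of $\{0,\dots,b\}$ with $\{0,\dots,b'\}$ is the set of pairs $(k,k')$ defined by a nondecreasing surjection from the larger set onto the smaller. Matched indices satisfy $|k-k'|\le|b-b'|$.

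**Lemma 2.3.** *Let $\sqrt n\le b,b'\le n$. A $b$-chain $V$ and a $b'$-chain $V'$ can be coupled so that w.h.p., along some matching,*
$$(k-bV_k)-(k'-b'V'_{k'})=\tilde O\Big(\frac{|b-b'|}{\sqrt{\min(b,b')}}\Big),\qquad V_k-V'_{k'}=O\Big(\frac{|b-b'|}{\min(b,b')}\Big).$$

**Proof of the Lemma.** By symmetry and iteration it suffices to treat $b'=b-1$. Take i.i.d. uniform variables $T_1,\dots,T_b$, with order statistics $T_{(i)}$. Put $l=\lfloor b/e\rfloor$ and $D=T_{(l+1)}-T_{(l)}$. Delete the index $i_0$ for which $T_{i_0}=T_{(l)}$, and for the other indices set
$$T_i'=\frac{T_i-D\,\mathbf 1_{T_i>T_{(l)}}}{1-D}.$$
The spacings of the $T_i'$ are obtained by removing one coordinate from a flat Dirichlet vector and renormalizing, so they are again flat Dirichlet. The relative order of the $T'_i$ is uniform and independent of these spacings. Thus the $T_i'$ are $b-1$ i.i.d. uniform variables.

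Let $E_i=-\ln T_i$ and $E_i'=-\ln T'_i$. The function $\psi(u)=u^{-1}\mathbf 1_{u>1/e}-1$ is bounded and has integral $0$ on $[0,1]$. By standard exponential bounds, w.h.p.:

- $D=\tilde O(1/b)$ and $E_{i_0}=1+\tilde O(b^{-1/2})$;
- only $\tilde O(\sqrt b)$ of the $T_i$ lie between $1/e$ and $T_{(l)}$;
- all partial sums of the $\psi(T_i)$ and of the $1-E_i$ are $\tilde O(\sqrt b)$.

For $i\ne i_0$ we then have
$$E_i'-E_i=D\big(T_i^{-1}\mathbf 1_{T_i>T_{(l)}}-1\big)+O(D^2).$$
Let $s$ and $s'$ be the partial sums of the $1-E_i$ and of the $1-E_i'$, and put $k'=k-\mathbf 1_{k\ge i_0}$. The three properties give $s_k-s'_{k'}=\tilde O(b^{-1/2})$.

The sequences $V_k=(k-s_k)/(b-s_b)$ and $V'_{k'}=(k'-s'_{k'})/(b'-s'_{b'})$ are normalized sums of i.i.d. exponential variables, so they are chains. They differ by $O(1/b)$. The identity $k-bV_k=s_k-V_ks_b$ and its analogue for $V'$ complete the proof. $\square$

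### A prescribed deformation

Let $N,m=n+\tilde O(\sqrt n)$, and let $\beta$ have the law of $\beta_N$. For $g,h,q\in\mathcal L$ put
$$L=1+\varepsilon|m-N|+|g|_*.\tag6$$
We call the triple $(g,h,q)$ *admissible* if $L$, $|h|_*$ and $|q|_*$ are bounded by a fixed power of $\ln n$. In the next lemma $\varepsilon g$ is the desired displacement in time, $\varepsilon h$ is the desired displacement in space, and $q$ is a guess for $\beta$.

**Lemma 2.4.** *On an enlarged probability space there are an event $\mathcal G$, which holds w.h.p., and for each admissible triple a continuous process $\beta'$ defined on $\mathcal G$, such that:*

*(a) on $\mathcal G\cap\{\|\beta-q\|\le1/L\}$, some parametrizations $x,x'$ satisfy*
$$x'=x+\varepsilon g(x)+\varepsilon\,\tilde O(n^{-1/10}),\qquad\beta'(x')=\beta(x)+\varepsilon h(x)+O(\varepsilon);$$

*(b) with $\Xi=C\big(L+(|h|_*+L|q|_*)\|\beta\|\big)$, every Borel set $\mathcal B$ satisfies*
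$$\mathbb E\big[e^{-\varepsilon\Xi};\ \mathcal G,\ \beta'\in\mathcal B\big]\le\mathbb P(\beta_m\in\mathcal B).$$

**Proof of the Lemma.** Put $J=\lfloor n^{1/10}\rfloor$, $t_j=j/J$ and $\Delta_jg=g(t_j)-g(t_{j-1})$. Cut the chain of $\beta$ at the ranks $N_j=\lfloor Nt_j\rfloor$, and let $b_j=N_j-N_{j-1}$. Let $\xi_j$ be the increment of $\beta$ over the $j$th block, so that $\sum_j\xi_j=0$. Rescaled to $[0,1]$, the blocks are independent $b_j$-chains $V^j$, independent of $\xi$. At the point of rank $N_{j-1}+k$, where $0\le k\le b_j$, the value of $\beta$ and the position are
$$\beta(x)=\sum_{i<j}\xi_i+V^j_k\xi_j+\varepsilon(k-b_jV^j_k),\qquad x=\frac{N_{j-1}+k-\sqrt n\,\beta(x)}N.\tag7$$

For each $j$ and each integer $b'\in[n/(2J),2n/J]$, couple $V^j$ with a $b'$-chain $V^{j,b'}$ as in Lemma 2.3. Do this independently for different $j$, and independently of $\xi$. Let $\mathcal G$ be the event that all these couplings satisfy the conclusion of that lemma, that $\|\beta\|\le\ln n$, and that $\max_j|\xi_j|\le J^{-1/2}\ln n$. It holds w.h.p. and does not depend on $(g,h,q)$.

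Now fix an admissible triple. Put
$$m_j=\lfloor m(t_j+\varepsilon g(t_j))\rfloor,\qquad b_j'=m_j-m_{j-1},\qquad1+\varepsilon c_j=\sqrt{b_j'/b_j}.$$
Both $b_j$ and $b'_j$ equal $(n/J)(1+\tilde O(\varepsilon))$, and $2c_j=\varepsilon(m-N)+J\Delta_jg+\tilde O(J\varepsilon)$. Consequently
$$\max_j|c_j|+\sum_{j<J}|c_{j+1}-c_j|\le CL.\tag8$$
Define new increments by
$$\xi_j'=(1+\varepsilon c_j)\xi_j+\varepsilon(v_j-\bar v),\qquad v_j=\Delta_jh-c_j\Delta_jq,\qquad\bar v=\frac1J\sum_i(c_i\xi_i+v_i).\tag9$$
Their sum is $0$. On $\mathcal G$ we have $v_j=\tilde O(1/J)$, and also $\bar v=\tilde O(1/J)$ by (8) and summation by parts. In particular, the lengths $(b'_j-\sqrt n\,\xi_j')/m$ are positive and sum to $1$. We let $\beta'$ be the function built as in (7) from $m$, the ranks $m_j$, the increments $\xi_j'$ and the chains $V^{j,b_j'}$.

*Proof of (a).* Put $e_j=\sum_{i\le j}c_i(\xi_i-\Delta_iq)$. By (9),
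$$\sum_{i\le j}(\xi'_i-\xi_i)=\varepsilon\big(h(t_j)+e_j-t_je_J\big).$$
The point of rank $N_j$ is $t_j+\tilde O(\varepsilon)$. So if $\|\beta-q\|\le1/L$, all partial sums of the $\xi_i-\Delta_iq$ are bounded by $2/L$. Summation by parts and (8) give $e_j=O(1)$.

Inside block $j$, use the matching of Lemma 2.3. Since $|b_j-b'_j|=\tilde O(\sqrt n/J)$, its two errors are $\tilde O(J^{-1/2})$ and $\tilde O(\varepsilon)$. Moreover $\xi_j=\tilde O(J^{-1/2})$ and $\xi_j'-\xi_j=\varepsilon\tilde O(J^{-1/2})$. At matched points, (7) therefore gives
$$\beta'(x')-\beta(x)=\varepsilon h(t_{j-1})+O(\varepsilon),\qquad x'-x=\varepsilon g(t_{j-1})+\tilde O(\varepsilon/J).$$
These estimates persist under linear interpolation between consecutive matched pairs. Since $g$ and $h$ vary by $\tilde O(1/J)$ over a block, (a) follows.

*Proof of (b).* The chains $V^{j,b'_j}$ are independent, have the right laws, and are independent of $\xi$. So only the law of $\xi'$ has to be examined.

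Let $p_b$ be the density of $\varepsilon(b-G)$, where $G$ has the Gamma law of shape $b$. The block lengths are Dirichlet distributed. Hence, on the hyperplane $\sum_j\xi_j=0$, the density of $\xi$ and the density that $\xi'$ ought to have are
$$P(\xi)=\frac{\prod_jp_{b_j}(\xi_j)}{p_N(0)},\qquad P'(\xi')=\frac{\prod_jp_{b'_j}(\xi'_j)}{p_m(0)}.$$
The map (9) is an affine bijection of this hyperplane. Its linear part is a diagonal map followed by the orthogonal projection onto the hyperplane, so its Jacobian is
$$\mathrm{Jac}=\prod_j(1+\varepsilon c_j)\cdot\frac1J\sum_j\frac1{1+\varepsilon c_j}=e^{O(\varepsilon L)}\prod_j\sqrt{b_j'/b_j}.$$
For $\zeta=\tilde O(1)$, Stirling's formula gives
$$\ln p_b\big(\zeta\sqrt{b/n}\big)=\frac12\ln\frac n{2\pi b}-\frac{\zeta^2}2-\frac{\zeta^3-3\zeta}{3\sqrt b}+\tilde O(1/b).\tag{10}$$
In particular $p_m(0)/p_N(0)=e^{O(\varepsilon L)}$. On $\mathcal G$, apply (10) to
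$$\zeta_j=\xi_j\sqrt{n/b_j},\qquad\zeta_j'=\xi_j'\sqrt{n/b_j'}=\zeta_j+\varepsilon(v_j-\bar v)\sqrt{n/b'_j}.$$

In $\ln\big(P(\xi)/(P'(\xi')\,\mathrm{Jac})\big)$, the logarithmic terms of (10) cancel the product in the Jacobian. The terms in $b^{-1/2}$ and the remainders contribute $\tilde O(J^2/n)=o(\varepsilon)$ in total. Since $\sum_j\xi_j=0$, the quadratic terms contribute
$$\frac12\sum_j(\zeta_j'^2-\zeta_j^2)=\varepsilon\sum_jJv_j\xi_j+o(\varepsilon).$$
By (8), the sequence $(Jv_j)$ has total variation at most $C(|h|_*+L|q|_*)$. The partial sums of $\xi$ are bounded by $\|\beta\|$. Summing by parts, we obtain $e^{-\varepsilon\Xi}P(\xi)\le P'(\xi')\,\mathrm{Jac}$ on $\mathcal G$. A change of variables gives (b). $\square$

### A stable rounding of paths

We need to apply Lemma 2.4 to a triple which depends on $\beta$. This is harmless provided that the same triple can be read off from $\beta'$, which is what the next lemma arranges.

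**Lemma 2.5.** *For $\delta\in(0,1]$ and $\theta\in[0,1]$ there are measurable maps $\mathsf R_{\delta,\theta}$, from the functions of $D[0,1]$ vanishing at $0$ and $1$ to a countable subset of $\mathcal L$, with the following properties. If $\delta\ge n^{-1/20}$ and $H=H(y)<\infty$, then*
$$\|\mathsf R_{\delta,\theta}(y)-y\|\le\delta,\qquad|\mathsf R_{\delta,\theta}(y)|_*\le C(H/\delta)^C.$$
*Moreover, for each $\rho>0$, the map $\mathsf R_{\delta,\theta}$ is constant on the $d$-ball of centre $y$ and radius $\rho$, except for $\theta$ in a set of measure at most $C(H/\delta)^C\rho$.*

**Proof of the Lemma.** For an integer $K\ge1$ put
$$y^K(t)=\sup_s\big(y(s)-K|s-t|\big),\qquad\omega_K(y)=\|y^K-y\|=\sup_{s,t}\big(y(s)-y(t)-K|s-t|\big).$$
The function $y^K$ is $K$-Lipschitz. As functions of $y$, both $y^K(t)$ and $\omega_K(y)$ are $4K$-Lipschitz for $d$.

Let $\delta'=\delta/5$. Choose the least $K$ such that $\omega_K(y)\le\delta'(1+\theta)$; if there is none, set $\mathsf R_{\delta,\theta}(y)=0$. Put $K'=\lceil K/\delta'\rceil$. Let $\mathsf R_{\delta,\theta}(y)$ vanish at $0$ and $1$, take the value
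$$\delta'\big\lfloor y^K(i/K')/\delta'+\theta\big\rfloor$$
at $i/K'$ for $0<i<K'$, and be linear in between.

This function is within $3\delta'$ of $y^K$, hence within $\delta$ of $y$. Its slopes are bounded by $\delta K'$. Since $\omega_K(y)\le H^{3/2}K^{-1/2}+n^{-1/10}$, we have $K\le K_0=\lceil4H^3/\delta'^2\rceil$, and the bound on $|\cdot|_*$ follows.

The output is determined by the threshold tests and the roundings associated with the integers $K\le K_0$. There are at most $CK_0^2/\delta$ of them. Each has a constant outcome on the ball, unless $\theta$ lies in a set of measure at most $CK_0\rho/\delta$. $\square$

### Proof of Proposition 2.1

Take the objects of Lemma 2.2, and put
$$\Lambda=H(r)+|w|+|z|+\varepsilon|N-n|,\qquad M=\Lambda+H(\beta).$$
The variable $\Lambda$ is $\mathcal E$-measurable. By Lemma 2.2(b), $M\le2\ln n$ w.h.p., and for each $k$
$$\mathbb E[M^k;\ M\le2\ln n]\le C_k(1+|z|)^k.\tag{11}$$

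Let $\theta_1,\theta_2$ be uniform variables, independent of each other and of everything else. Given $\mathcal E,\theta_1,\theta_2$, define the *label* $(g,h,q)$ of a continuous function $y$ vanishing at $0$ and $1$ by
$$g=\mathsf R_{1/\Lambda,0}(r)+a\,\mathsf R_{1/\Lambda,\theta_1}(y),\qquad h=-wg,\qquad q=\mathsf R_{1/L,\theta_2}(y),$$
with $L$ as in (6). There are countably many labels.

On $\{\Lambda\le2\ln n\}$, apply Lemma 2.4 conditionally on $\mathcal E$. Write $\beta'_\omega$ and $\Xi_\omega$ for the objects attached to an admissible label $\omega$.

We now work on the event where $M\le2\ln n$, $\mathcal G$ holds, and Lemma 2.2(c) holds. By Lemma 2.5, the label $(g,h,q)$ of $\beta$ satisfies
$$\|g-r-a\beta\|\le2/\Lambda,\qquad\|\beta-q\|\le1/L,\qquad L+|h|_*+|q|_*\le CM^C.$$
It is therefore admissible. Let $\beta'$ and $\Xi$ correspond to this label, and note that $\Xi\le CM^C$.

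Put $\lambda=\mathrm{id}+\varepsilon g$, which is a homeomorphism, and
$$\Theta=(\beta+\varepsilon h)\circ\lambda^{-1}+z\,\mathrm{id}.$$
With $x$ as in Lemma 2.2(c), we have $|t-\lambda(x)|\le3\varepsilon/\Lambda$. Since $|z-w|\le\Lambda$,
$$\mathsf b(t)+zt-\Theta(\lambda(x))=(z-w)(t-\lambda(x))+O(\varepsilon)=O(\varepsilon).$$
With $x,x'$ as in Lemma 2.4(a), we have $x'-\lambda(x)=\varepsilon\tilde O(n^{-1/10})$ and
$$\beta'(x')+zx'-\Theta(\lambda(x))=O(\varepsilon).$$
By (2) and the triangle inequality,
$$d(\mathsf b+z\,\mathrm{id},\ \beta'+z\,\mathrm{id})<C\varepsilon.\tag{12}$$

Lemma 2.4(a) also gives $d(\beta,\beta')\le CM^C\varepsilon$, and this radius does not depend on $\theta_1,\theta_2$. Apply the last part of Lemma 2.5 to $\theta_1$, and then, given $\theta_1$, to $\theta_2$. Conditionally on $\mathcal E$ and $\beta$, the label is constant on the ball of this radius around $\beta$, except with probability $CM^C\varepsilon$.

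Let $\mathcal S$ be the event on which we have been working, intersected with the event that $\beta$ and $\beta'$ have the same label. By (11),
$$\mathbb P(\mathcal S^c)+\mathbb E\big[1-e^{-\varepsilon\Xi};\ \mathcal S\big]\le C(1+|z|)^C\varepsilon.\tag{13}$$
Conditionally on $\mathcal E,\theta_1,\theta_2$, Lemma 2.4(b) gives, for every Borel set $\mathcal B$,
$$\begin{aligned}\mathbb E\big[e^{-\varepsilon\Xi};\ \mathcal S,\ \beta'\in\mathcal B\big]&\le\sum_\omega\mathbb E\big[e^{-\varepsilon\Xi_\omega};\ \mathcal G,\ \beta'_\omega\in\mathcal B,\ \beta'_\omega\text{ has label }\omega\big]\\&\le\sum_\omega\mathbb P\big(\beta_m\in\mathcal B,\ \beta_m\text{ has label }\omega\big)\ \le\ \mathbb P(\beta_m\in\mathcal B),\end{aligned}$$
where the sums run over the admissible labels. Take $\mathcal B=\{y:y+z\,\mathrm{id}\in\mathcal A^{C\varepsilon}\}$ and integrate. Together with (12) and (13), this proves the proposition, and Theorem 1. $\square$

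## 3 Proofs of Theorems 2 and 3

### Proof of Theorem 2

In both cases $f$ is an indicator. So $Y_n$ and $Y$ have the laws of $\alpha_n\circ Z$ and $\mathsf b\circ Z$, and (1) gives the upper bound.

For the lower bound we localize the Erdős–Rényi type argument used for the uniform metric [4, §4.4] to a region where time changes are useless. Put $\rho=\varepsilon\ln n/50$ and $x_n=n^{-3/10}$. In both cases $Z(x_n)$ has order $x_n^3=n^{-9/10}$. Over any interval of length $\rho$ inside $[0,2x_n]$, the function $Z$ increases by $O(x_n^2\rho+x_n^4)=o(1/n)$.

Since $Y_n+\sqrt n\,Z$ is nondecreasing, $d(Y_n,Y)<\rho$ implies
$$Y(s)-Y(t)\le\sqrt n\,(Z(t)-Z(s))+2\rho+o(\varepsilon),\qquad0\le s<t\le x_n.$$
Write $Y=\mathsf b\circ Z$, and cut $[0,Z(x_n)]$ into $n^{1/10+o(1)}$ intervals of length $\ln n/(20n)$. The last display bounds the decrease of $\mathsf b$ across each of them by $(0.09+o(1))\,\varepsilon\ln n$.

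On the other hand, these decreases are independent Gaussian variables, up to a common negligible term. Their maximum is $(0.1+o(1))\,\varepsilon\ln n$ in probability. Hence $\mathbb P(d(Y_n,Y)<\rho)\to0$ uniformly over couplings, and $\pi_n\ge\rho$ for large $n$. $\square$

### Proof of Theorem 3

Fix $y,K>0$ and put $y'=y+K$. Let $P_n$ be the probability that $Y_n(t)\le-y-Kt$ for some $t$. We first show that
$$P_n=e^{-2yy'}\Big(1-\varepsilon\big(\tfrac43Kyy'+\tfrac23y\big)+o(\varepsilon)\Big).\tag{14}$$
The computation is of a classical kind (see [1] for the exact formula when $K=0$).

Put $c=n-K\sqrt n$. The line can first be reached only at one of the times $t_j=(j+y\sqrt n)/c$, with exactly $j$ sample points in $[0,t_j]$. Given this count, the ballot theorem [12] says that $t_j$ is the first passage time with probability $y\sqrt n/(ct_j)$. Thus
$$P_n=\sum_{j\ge0:\ t_j\le1}\frac{y\sqrt n}{ct_j}\binom njt_j^j(1-t_j)^{n-j}.$$
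By Bernstein's inequality, the terms with $\min(t_j,1-t_j)<(\ln n)^{-2}$ contribute $o(\varepsilon)$. For the other terms, use Stirling's formula, with relative error $\tilde O(1/n)$. What remains is a Riemann sum of mesh $1/c$ for a function of bounded variation. Let $\varphi$ be the standard normal density, $s=\sqrt{t(1-t)}$ and $x=(y+Kt)/s$. We obtain
$$P_n=\int_0^1\frac{y}{ts}\,\varphi(x)\Big(1-\varepsilon\,\frac{1-2t}{6s}(x^3-3x)\Big)dt+o(\varepsilon).$$

The substitution $t=u/(1+u)$ turns the integral into
$$e^{-2yy'}\Big(1-\frac\varepsilon6\,\mathbb E\big[(1-U)Q(U)\big]\Big),\qquad Q(u)=\frac{(y+y'u)^3}{u^2}-\frac{3(y+y'u)}u,$$
where $U$ has the inverse Gaussian density $yu^{-3/2}\varphi\big((y-y'u)/\sqrt u\big)$. Its moments of orders $-2,-1,1,2$ are
$$\frac{y'^2}{y^2}+\frac{3y'}{y^3}+\frac3{y^4},\qquad\frac{y'}y+\frac1{y^2},\qquad\frac y{y'},\qquad\frac{y^2}{y'^2}+\frac y{y'^3}.$$
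So $\mathbb EQ(U)=8yy'^2$ and $\mathbb E[UQ(U)]=8y^2y'-4y$, which proves (14).

Now take $K=1/\delta$ and $y=3(\gamma+2)\delta$. If the coupling succeeds and $Y$ reaches the line $-y-(\gamma+1)\varepsilon-Kt$, then $Y_n$ reaches the line $-y-Kt$. The Brownian bridge reaches the former line with probability
$$\exp\big(-2(y+(\gamma+1)\varepsilon)(y'+(\gamma+1)\varepsilon)\big),$$
which is therefore at most $P_n+\eta\varepsilon$. Comparing the terms of order $\varepsilon$ with (14), we get
$$\eta\ge e^{-2yy'}\Big(\tfrac43Kyy'-2(\gamma+1)(y+y')\Big)\ge4y'e^{-2yy'}\ge\frac4\delta\,e^{-2yy'}.$$
Since $2yy'=6(\gamma+2)+18(\gamma+2)^2\delta^2$, the theorem follows. $\square$

## References

[1] Z. W. Birnbaum, F. H. Tingey (1951). One-sided confidence contours for probability distribution functions. *Ann. Math. Statist.* 22, 592–596.

[2] D. R. Brillinger (1969). An asymptotic representation of the sample distribution function. *Bull. Amer. Math. Soc.* 75, 545–547.

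[3] M. D. Cattaneo, R. Yu (2024). Strong approximations for empirical processes indexed by Lipschitz functions. arXiv:2406.04191.

[4] M. Csörgő, P. Révész (1981). *Strong Approximations in Probability and Statistics*. Academic Press.

[5] R. M. Dudley (2002). *Real Analysis and Probability*. Cambridge University Press.

[6] D. Khoshnevisan (1993). An embedding of compensated compound Poisson processes with applications to local times. *Ann. Probab.* 21, 340–361.

[7] J. Komlós, P. Major, G. Tusnády (1975, 1976). An approximation of partial sums of independent RV's and the sample DF, I and II. *Z. Wahrsch. Verw. Gebiete* 32, 111–131, and 34, 33–58.

[8] S. V. Lototsky (2022). A sharp rate of convergence in the functional central limit theorem with Gaussian input. arXiv:2209.08249.

[9] J.-F. Marckert, D. Renault (2013). A functional central limit theorem for the partial sums of sorted i.i.d. random variables. arXiv:1302.6926.

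[10] S. V. Nagaev (1970). On the speed of convergence in a boundary problem, I and II. *Theory Probab. Appl.* 15.

[11] D. Revuz, M. Yor (1999). *Continuous Martingales and Brownian Motion*, 3rd ed. Springer.

[12] L. Takács (1967). *Combinatorial Methods in the Theory of Stochastic Processes*. Wiley.

[13] A. W. van der Vaart, J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

[14] V. V. Yurinskii (1975). A smoothing inequality for estimates of the Lévy–Prokhorov distance. *Theory Probab. Appl.* 20, 1–10.
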